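# Stability of Optimal Filtering with a Hidden Random Measurement Equation: Application to Sensor Scheduling with Unlabeled Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known stability conditions for filtering with a general random measurement equation require the estimator to be told which equation produced each measurement. This paper removes that requirement, so the optimal filter is no longer a Kalman filter. We consider linear Gaussian systems without eigenvalues on the unit circle. The measurement matrix and a positive definite noise covariance are drawn from a finite set by a cyclostationary process obeying a two-sided mixing condition. We identify a number $\Lambda$ such that the minimum mean square error is bounded if $\Lambda<1$, and grows exponentially, at a rate given by $\Lambda$, if $\Lambda>1$. This number combines an unstable eigenvalue, a volume expansion rate and a Chernoff exponent. For independent draws, its worst case over the noise covariances has a finite algebraic expression. In sensor scheduling, we show that undetected independent packet losses leave the stability threshold of a periodic schedule unchanged. Missing sensor identities can change it, and stability may then be restored by adding process noise or by making a mode more unstable.

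## 1 Introduction

In a networked estimation system, packet losses and sensor scheduling make the measurement equation random. A basic question is how much of this randomness can be tolerated before the estimation error diverges.

For independent packet losses, Sinopoli et al. [1] proved that there is a critical arrival probability for the Kalman filter. Markov losses were studied in [2]. The critical value was found for non-degenerate systems in [3], and Park and Sahai [4] characterized it for independent losses through cycles of eigenvalues. Rohr et al. [5] treated diagonalizable systems over finite state Markov channels. Marelli et al. [6] then allowed an arbitrary state matrix, and a measurement matrix and noise covariance drawn from a finite set with cyclostationary statistics. Their condition compares each unstable eigenvalue with the decay rate of the probability that an observability matrix is rank deficient.

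In all these works the estimator knows the realized measurement equation. This fails when a faulty sensor silently outputs noise, when packets carry no sender identity, or when measurements cannot be associated with targets. The conditional distribution of the state is then a Gaussian mixture with exponentially many terms, and no Riccati equation describes its error.

Estimation with a hidden measurement equation goes back to Nahi [7] and to Ackerson and Fu [8]. Much of the later work concerns suboptimal filters, e.g., [9]. The stability results closest to this paper deal with one sensor whose losses are unobservable. Lin et al. [10] showed that such losses become identifiable over time if the system is unstable, and obtained an arrival rate threshold for almost everywhere stability of the interacting multiple model estimator. A critical value for a probabilistic notion of stability of the optimal estimator appears in [11]. We are not aware of an exact condition for a general hidden measurement equation.

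This paper gives such a condition, apart from the boundary case $\Lambda=1$. It applies when the state matrix has no eigenvalue on the unit circle, the initial and measurement noise covariances are positive definite, and the random draws satisfy Assumption 7 below. Its scope is as follows.

- **Information:** the estimator may be told all, part or none of the measurement equation.
- **Model:** Jordan blocks, repeated eigenvalues, eigenvalue cycles, stable modes and singular process noise are allowed.
- **Conclusion:** the result concerns the best of all estimators, and gives the exact growth rate of its error when $\Lambda>1$.

The proof uses several classical ideas. These are the comparison of two mode sequences through a doubled system [12], the separation of an explosive autoregression into an exponential and a stationary part [13], Chernoff's exponential tilting [14], and Le Cam's two-point bound [15].

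Sections 2 and 3 introduce the notation and the problem. Section 4 contains the main result, which Section 5 interprets. Section 6 explains how to compute $\Lambda$, and Section 7 applies the result to sensor scheduling. The main proof is in Section 8, and Section 9 concludes.

## 2 Preliminaries

**Notation 1.** We write $|\cdot|$ for the Euclidean norm of a vector or the size of a finite set, $\|\cdot\|$ for the induced matrix norm, and $\rho(\cdot)$ for the spectral radius. The restriction of a linear map $F$ to a subspace $V$ is $F|_V$. For $V=\{0\}$ we set $\rho(F|_V)=0$ and $\det F|_V=1$. The letter $c$ denotes positive constants that depend only on the model and may change between occurrences.

Densities on $\mathcal Z\times\mathbb R^m$, with $\mathcal Z$ finite, are taken with respect to counting measure times Lebesgue measure.

**Definition 2.** For probability densities $f^1,f^2$ and $s\in[0,1]$, the *Hellinger integral* is
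$$H(f^1,f^2;s)=\sum_z\int_{\{f^1f^2>0\}}f^1(z,u)^s f^2(z,u)^{1-s}\,du .$$
If it is positive, the *tilted density* is $(f^1)^s(f^2)^{1-s}/H$ on $\{f^1f^2>0\}$, and zero elsewhere.

By Hölder's inequality and dominated convergence, $H\le1$. As a function of $s$, it either vanishes identically or is positive, continuous and log-convex.

**Lemma 3** (Szemerédi [16]). *Given $\varepsilon>0$ and an integer $l$, there is an integer $S$ such that every subset of $\{0,\dots,S-1\}$ with at least $\varepsilon S$ elements contains an arithmetic progression of $l$ distinct terms.*

## 3 Problem formulation

The state $x_t\in\mathbb R^n$ and the measurement $y_t\in\mathbb R^p$ obey
$$x_{t+1}=Ax_t+w_t,\tag{1}$$
$$y_t=C_tx_t+R_t^{1/2}v_t .\tag{2}$$
Here $x_0\sim\mathcal N(0,P_0)$ with $P_0>0$, $w_t\sim\mathcal N(0,Q)$ with $Q\ge0$, and $v_t\sim\mathcal N(0,I)$, all mutually independent.

Each measurement comes with a *tag* $\ell_t$. The triple $\gamma_t=(C_t,R_t,\ell_t)$ takes values in a finite set $\mathcal A$, with $R_t>0$. The process $(\gamma_t)$ is independent of the initial state and the noises. The estimator knows the model, including the law of $(\gamma_t)$, but observes only $y_t$ and $\ell_t$.

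**Definition 4.** The error of the optimal filter is
$$G_T=\mathbb E\,\big|x_T-\mathbb E(x_T\mid y_t,\ell_t:0\le t<T)\big|^2 .$$
The filter is *stable* if $G=\limsup_{T\to\infty}G_T$ is finite.

**Remark 5.** If the tag determines $(C_t,R_t)$, the optimal filter is the Kalman filter studied in [6]. If the tag is constant, the measurement equation is completely hidden. A tag may also report that a packet arrived without saying who sent it.

## 4 Main result

We make two assumptions.

**Assumption 6.** The matrix $A$ has no eigenvalue of modulus one.

**Assumption 7.** The law of $(\gamma_t)$ is invariant under a shift by some $\tau\ge1$ steps. Moreover, there is $\zeta\ge1$ such that
$$\zeta^{-1}\mathbb P(\Gamma)\mathbb P(\Gamma')\le\mathbb P(\Gamma\Gamma')\le\zeta\,\mathbb P(\Gamma)\mathbb P(\Gamma')\tag{3}$$
for all words $\Gamma,\Gamma'$ over $\mathcal A$ whose lengths are multiples of $\tau$. Here $\mathbb P(\Gamma)$ is the probability that $(\gamma_t)$ begins with $\Gamma$.

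A change of coordinates alters $G_T$ by a bounded factor. We therefore take $A=\mathrm{diag}(A_+,A_-)$, with the eigenvalues of $A_+\in\mathbb R^{d\times d}$ outside the unit circle and those of $A_-$ inside it. We split $C_t=[C_t^+,C_t^-]$ and $w_t=(w_t^+,w_t^-)$ accordingly. The case $d=0$ is trivially stable, so let $d\ge1$.

**Notation 8.** Fix a multiple $N$ of $\tau$ such that $\lambda^N=\mu^N$ whenever $\lambda,\mu$ are eigenvalues of $A_+$ and $\lambda/\mu$ is a root of unity. Put
$$F=A_+^N,\qquad \tilde F=\mathrm{diag}(F,F).$$
The times $kN,\dots,kN+N-1$ form *frame* $k$. We write $\Gamma_k$, $L_k$ and $Y_k$ for the stacked values of $\gamma_t$, $\ell_t$ and $y_t$ in that frame. The matrices $O_k$ and $O_k^-$ are obtained by stacking $C^+_{kN+j}A_+^j$ and $C^-_{kN+j}A_-^j$, respectively, for $0\le j<N$.

Extend the white noise $w_t$ to all $t\in\mathbb Z$. Equation (1) has the stationary solution
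$$\eta_t=\Big(-\sum_{j\ge t}A_+^{t-j-1}w_j^+,\ \sum_{j<t}A_-^{t-j-1}w_j^-\Big).\tag{4}$$
Hence $x_t=A^t(x_0-\eta_0)+\eta_t$. Write $x_0-\eta_0=(\xi,\xi^-)$ with $\xi\in\mathbb R^d$, and let $U_k$ stack the *residuals* $C_t\eta_t+R_t^{1/2}v_t$ of frame $k$. Then $(\Gamma_k,U_k)$ is stationary and
$$Y_k=O_kF^k\xi+O_k^-A_-^{kN}\xi^-+U_k .\tag{5}$$

The stability condition concerns pairs of values of $\xi$ that the estimator may confuse.

**Definition 9.** An *ambiguity* is an $\tilde F$-invariant subspace $W$ of $\mathbb R^d\times\mathbb R^d$. Let $\pi_1,\pi_2$ be the projections onto the two factors, and let $\Delta=\pi_1-\pi_2$. For $i=1,2$, define
$$r(W)=\rho(F|_{\Delta W}),\qquad D_i(W)=\frac{|\det F|}{|\det (F|_{\pi_iW})|},\qquad Z_k^i(W)=\big(L_k,\ (O_k\pi_i)|_W\big).$$

Thus $D_i(W)\ge1$. The variable $Z_k^i(W)$ consists of the tags and a linear map from $W$ to $\mathbb R^{Np}$, and it has finitely many possible values.

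**Definition 10.** Let $f_K^i$ be the joint density of $(Z_k^i(W),U_k)_{0\le k<K}$, and let $H_K(W,s)=H(f_K^1,f_K^2;s)$. Define
$$h(W,s)=\lim_{K\to\infty}H_K(W,s)^{1/K},\qquad \Phi(W,s)=\frac{h(W,s)}{D_1(W)^sD_2(W)^{1-s}},\tag{6}$$
$$\Lambda=\max_{W\subseteq W'}\ r(W)^2\min_{0\le s\le1}\max\{\Phi(W,s),\Phi(W',s)\},\tag{7}$$
where $W$ and $W'$ range over ambiguities.

Proposition 15 shows that the limit exists and that the maximum can be taken over an explicit finite family. The following theorem is proved in Section 8.

**Theorem 11.** *Let the system (1)–(2) satisfy Assumptions 6 and 7.*

1. *If $\Lambda<1$, then $G<\infty$.*
2. *If $\Lambda>1$, then $G=\infty$ and $\lim_{T\to\infty}G_T^{1/T}=\Lambda^{1/N}$.*

**Remark 12.** For $\Lambda=1$ the proof gives $\limsup G_T^{1/T}\le1$, but does not decide whether $G$ is finite. The corresponding boundary case is also left open in [6].

## 5 About the assumptions and the stability condition

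Assumption 6 provides the stationary solution (4). Assumption 7 covers independent draws, Gilbert–Elliott channels with positive transition probabilities, and their combination with periodic schedules.

**Proposition 13.** *Let $\gamma_t=g_t(\varrho_t)$ with $g_{t+\tau}=g_t$. Suppose $\varrho_t$ is a stationary Markov process of finite order on a finite set, with all transition probabilities positive. Then Assumption 7 holds.*

*Proof.* Let $l$ be the order and $\epsilon$ the smallest transition probability. For words of $(\varrho_t)$, the ratio $\mathbb P(\Gamma\Gamma')/(\mathbb P(\Gamma)\mathbb P(\Gamma'))$ is a quotient of two products of at most $l$ numbers in $[\epsilon,1]$. This gives (3) for $(\varrho_t)$. Summing over preimages gives it for $(\gamma_t)$. ∎

The following interpretation of (7) is not used in the proofs. Two explanations of the data, whose initial conditions form a pair in $W$, separate by a factor $r(W)$ per frame. For both to remain plausible, two things must happen.

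- Explanation $i$ must stay near $\pi_iW$. This has probability about $1/D_i(W)$ per frame.
- The tags, the frequencies of the measurement matrices and the statistics of the residuals must fail to distinguish the explanations. This is a binary hypothesis test, whose error exponent is governed by $h(W,s)$ and the minimization over $s$.

Two nested subspaces appear because a mode may stay small for some time and grow afterwards. The evidence from the first period can then cancel that from the second. Section 7.3 shows that this effect changes the threshold.

## 6 Computing $\Lambda$

The propositions of this section are proved in the appendix.

**Notation 14.** Let $\mathcal M$ be the finite set of matrices $[O,-O']$, where $O$ and $O'$ are possible values of $O_0$. For $M\in\mathcal M$, let
$$\mathcal K_M=\bigcap_{k\ge0}\ker (M\tilde F^k)$$
be the unobservable subspace of $(\tilde F,M)$. Let $\mathcal W$ be the finite family of all intersections of these subspaces, including the empty intersection $\mathbb R^{2d}$.

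**Proposition 15.** *Under Assumptions 6 and 7, the limit in (6) exists and, for all $W$, $s$ and $K\ge1$,*
$$c^{-1}h(W,s)^K\le H_K(W,s)\le c\,h(W,s)^K .\tag{8}$$
*The function $\Phi(W,\cdot)$ either vanishes identically, or is positive, continuous and log-convex. The maximum in (7) is attained with $W,W'\in\mathcal W$.*

Consequently, replacing $h$ by $H_K^{1/K}$ gives $\Lambda$ with relative error $O(1/K)$.

In general $\Lambda$ depends on the noise covariances. We now bound it by two quantities that do not. Let $\bar H_K$, $\bar\Phi$ and $\bar\Lambda$ be the quantities obtained by setting $Q=0$ and $R_t=I$. The residuals then drop out of the Hellinger integral. If the frames $\Gamma_k$ are independent,
$$\bar\Phi(W,s)=\frac{\sum_z\mathbb P\big(Z_0^1(W)=z\big)^s\,\mathbb P\big(Z_0^2(W)=z\big)^{1-s}}{D_1(W)^sD_2(W)^{1-s}},\tag{9}$$
where the finite sum runs over the $z$ for which both probabilities are positive. Also let
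$$\Lambda_0=\max_V\ \rho(F|_V)^2\lim_{K\to\infty}\mathbb P\big(O_kV=\{0\}\text{ for all }k<K\big)^{1/K},$$
where $V$ ranges over the $F$-invariant subspaces of $\mathbb R^d$.

**Proposition 16.** *Under Assumptions 6 and 7,*
$$\Lambda_0\le\Lambda\le\bar\Lambda .$$
*If the tag determines $C_t^+$, the three numbers are equal. If the tag determines $R_t$, then $\Lambda\ge(1+c\|Q\|)^{-Np/2}\bar\Lambda$, with $c$ independent of $Q$.*

Thus $\Lambda_0$ is the threshold of the Kalman filter that knows the measurement equation, which is the case treated in [4]–[6]. The role of $\bar\Lambda$ follows directly from Theorem 11 and Proposition 16.

**Corollary 17.** *Under Assumptions 6 and 7, if $\bar\Lambda<1$, the optimal filter is stable whatever the noise covariances. If $\bar\Lambda>1$, it is unstable for every constant $R_t=R>0$ and all sufficiently small $Q$.*

## 7 Application: Sensor scheduling with unlabeled observations

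Several sensors, with measurement matrices $C^{(1)},C^{(2)},\dots$, share a network. Packets carry no tag, and a lost packet is replaced by noise without notice.

### 7.1 Time-based schedule

Suppose the sensors transmit according to a deterministic schedule of period $\tau$. Packets are lost independently, with probabilities that may depend on the sensor. The matrix $C_t$ stacks the matrices of the scheduled sensors, with zero blocks for lost packets. The covariance $R_t$ may depend on $t \bmod\tau$ and on the losses at time $t$.

**Corollary 18.** *In this setting, under Assumption 6,*
$$\Lambda_0\le\Lambda\le\max\{\Lambda_0,\Lambda_0^{1/2}\}.$$
*Hence the optimal filter is stable if $\Lambda_0<1$ and unstable if $\Lambda_0>1$, just as when losses are reported.*

The proof is in the appendix.

### 7.2 Random schedule

Under a random schedule the identity of the sender is also hidden. Take a scalar system $A=\alpha$ with $|\alpha|>1$ and a constant $R_t$. Let the scalar gains $C_t$ be independent with $\mathbb P(C_t=g)=\mu(g)$, so that $\mu(0)$ is the loss probability. Then $\Lambda_0=\alpha^2\mu(0)$.

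**Corollary 19.** *In this setting,*
$$\bar\Lambda=\alpha^2\max_{\sigma\ne0,1}\ \min_{0\le s\le1}\sum_{g:\ \mu(g)\mu(\sigma g)>0}\mu(g)^s\mu(\sigma g)^{1-s}.$$

*Proof.* Take $N=1$. For the line $W=\{(\sigma x,x):x\in\mathbb R\}$ with $\sigma\ne0,1$, we have $r(W)=|\alpha|$, and (9) is the displayed sum. This sum is at least $\mu(0)$. The whole plane has $\bar\Phi=\mu(0)$, and each coordinate axis has $\bar\Phi=\mu(0)$ at one endpoint of $[0,1]$. The diagonal and $\{0\}$ have $r=0$. ∎

For example, let the gains be $1$, $-1$ and $0$. Only $\sigma=-1$ matters. Since $\eta$ and $-\eta$ have the same law, the conditional law of the residuals given $Z^i=z$ is the same for $i=1,2$. So $\Phi=\bar\Phi$ on that line, and for every $Q$,
$$\Lambda=\alpha^2\Big(\mu(0)+2\sqrt{\mu(1)\mu(-1)}\Big).$$
Using the two sensors equally often is always unstable. When $\alpha^2\mu(0)<1$, a sufficiently unbalanced schedule is stable.

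### 7.3 Examples

In both examples there are no losses, $R_t=R$, and the sensor is chosen independently at each time. Each sensor alone makes the system observable, so $\Lambda_0=0$.

**Process noise can stabilize the filter.** Take $A=\alpha>1$ and gains $1$ and $2$, each with probability $1/2$. The only ambiguities that contribute are $\{(2x,x)\}$ and its mirror image. They compare two stationary Gaussian processes with spectral densities
$$S_g(\omega)=\frac{g^2Q}{|e^{\mathrm i\omega}-\alpha|^2}+R,\qquad g=1,2.$$
The Hellinger integral of $\mathcal N(0,\Sigma_1)$ and $\mathcal N(0,\Sigma_2)$ is
$$\left(\frac{(\det\Sigma_1)^{1-s}(\det\Sigma_2)^s}{\det((1-s)\Sigma_1+s\Sigma_2)}\right)^{1/2}.$$
Szegő's theorem [17] states that $K^{-1}\log\det\Sigma\to\frac1{2\pi}\int_{-\pi}^{\pi}\log S$ for the $K\times K$ Toeplitz matrices of a positive continuous spectral density $S$. Therefore
$$\Lambda=\frac{\alpha^2}{2}\min_{0\le s\le1}\exp\Big(-\frac1{4\pi}\int_{-\pi}^{\pi}\log\frac{(1-s)S_1+sS_2}{S_1^{1-s}S_2^s}\,d\omega\Big).$$
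The minimum equals one if $Q=0$ and is smaller than one if $Q>0$. For $\alpha$ slightly above $\sqrt2$, the filter is thus stable when $Q=R$ and unstable when $Q$ is small.

**A more unstable mode can stabilize the filter.** Take $A=\mathrm{diag}(\alpha_1,\alpha_2)$ with distinct $\alpha_1,\alpha_2>1$. The sensors $C^{(1)}=[1,\ 1]$ and $C^{(2)}=[-1,\ 2]$ are chosen with probabilities $\mu_1,\mu_2>0$. Put $\phi=\mu_1^s\mu_2^{1-s}$. The members of $\mathcal W$ with $r>0$ and $\bar\Phi>0$ are the following.

| Subspace | Equations for $(x,x')$ | $r$ | $\bar\Phi$ |
|---|---|---|---|
| $W_1$ | $x_1=-x_1'$, $x_2=2x_2'$ | $\max\{\alpha_1,\alpha_2\}$ | $\phi$ |
| $W_2$ | $x_1=-x_1'$, $2x_2=x_2'$ | $\max\{\alpha_1,\alpha_2\}$ | $\mu_1\mu_2/\phi$ |
| $W_1\cap W_2$ | $x_1=-x_1'$, $x_2=x_2'=0$ | $\alpha_1$ | $(\phi+\mu_1\mu_2/\phi)/\alpha_2$ |

For $\mu_1=\mu_2=1/2$ we get $\bar\Lambda=\max\{\alpha_1^2/\alpha_2,\ \alpha_1^2/2,\ \alpha_2^2/2\}$. Hence
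$$\bar\Lambda<1\iff\alpha_1^2<\alpha_2<\sqrt2 .$$
With $\alpha_1=1.1$ and small $Q$, the filter is unstable for $\alpha_2=1.15$ and stable for $\alpha_2=1.3$. The second mode identifies the sender, and it has to grow fast enough to do so.

If instead $\alpha_1>\alpha_2$ and $2<\alpha_2<1/\mu_1$, the pair $W_1\cap W_2\subset W_1$ gives
$$\bar\Lambda=\alpha_1^2\sqrt{\frac{\mu_1\mu_2}{\alpha_2-1}} .$$
Pairs with $W=W'$ give only the smaller value $\alpha_1^2\max\{\mu_1,2\sqrt{\mu_1\mu_2}/\alpha_2\}$. So two subspaces are needed in (7).

## 8 Proof of the main result

Section 8.1 collects four lemmas. Section 8.2 proves the lower bound on the error, and Section 8.3 the upper bound.

Let $\hat G_K$ be the minimum mean square error in estimating $F^K\xi$ from $(Y_k,L_k)_{k<K}$. The vector $x_{KN}-(F^K\xi,0)$ has bounded second moment, and any estimate can be propagated through (1). Hence
$$\big|G_{KN}^{1/2}-\hat G_K^{1/2}\big|\le c,\qquad G_{T+1}\le\|A\|^2G_T+\operatorname{tr}Q .\tag{10}$$

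### 8.1 Preliminary results

#### 8.1.1 Decoupling of the residuals

For a finite set $J$ of frames, write $U_J=(U_k)_{k\in J}$, and similarly $\Gamma_J$. Given $\Gamma_J$, the vector $U_J$ is centered Gaussian. Denote its density by $\varphi_J(\cdot\mid\Gamma_J)$ and its covariance by $\Sigma$, with blocks $\Sigma_{kl}$. By (4) and $R_t>0$, there is $\theta\in(0,1)$ such that, uniformly in $J$ and $\Gamma_J$,
$$c^{-1}I\le\Sigma\le cI,\qquad\|\Sigma_{kl}\|\le c\theta^{|k-l|},\qquad\|\mathbb E(\eta_0U_k^\top\mid\Gamma_J)\|\le c\theta^k .\tag{11}$$
We choose $\theta$ so that also $\|F^{-k}\|\le c\theta^k$ and $\|A_-^{kN}\|\le c\theta^k$.

The next lemma uses the conjugation argument of Combes and Thomas [18].

**Lemma 20.** *There is $\delta>0$ such that the following holds for all $J$, $\Gamma_J$ and integers $j\ge0$. Put*
$$\Theta_j=\mathrm{diag}(e^{-\delta|k-j|}I)_{k\in J},\qquad b_j(u)=|\Theta_ju|^2,\qquad J_1=J\cap[0,j),\qquad J_2=J\setminus J_1.$$
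*Then:*

1. $u^\top\Theta_j^2\Sigma^{-1}u\ge b_j(u)/c$.
2. $|\log\varphi_J-\log\varphi_{J_1}-\log\varphi_{J_2}|\le c(1+b_j(u))$ *at every* $u$.
3. $|\mathbb E(\eta_0\mid\Gamma_J,U_J=u)|^2\le c\,b_0(u)$.

*Proof.* The $(k,l)$ block of $\Theta_j\Sigma\Theta_j^{-1}-\Sigma$ has norm at most $c\theta^{|k-l|}(e^{\delta|k-l|}-1)$. Summing along rows and columns shows that the norm of this matrix tends to zero with $\delta$, uniformly. By (11), the same is true of $\Theta_j\Sigma^{-1}\Theta_j^{-1}-\Sigma^{-1}$.

Fix $\delta$ so that $\theta e^\delta<1$ and the latter norm is at most half the uniform lower bound on the eigenvalues of $\Sigma^{-1}$. Evaluating the quadratic form of $\Theta_j\Sigma^{-1}\Theta_j^{-1}$ at $\Theta_ju$ gives part 1. We also obtain
$$|\Theta_j\Sigma^{-1}u|\le c|\Theta_ju| .\tag{12}$$

Let $\Sigma'$ be $\Sigma$ with the blocks linking $J_1$ and $J_2$ set to zero. It satisfies the first two bounds in (11), and hence (12). Write $\Sigma-\Sigma'=\Theta_jX\Theta_j$. A block $X_{kl}$ vanishes unless it links $J_1$ and $J_2$, in which case its norm is at most $c(\theta e^\delta)^{|k-l|}$. The sum of these norms is bounded. Thus $\|X\|$ and the nuclear norm of $\Sigma-\Sigma'$ are bounded.

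Differentiating $\log\det$ along the segment from $\Sigma'$ to $\Sigma$ gives $|\log\det\Sigma-\log\det\Sigma'|\le c$. By (12),
$$|u^\top(\Sigma'^{-1}-\Sigma^{-1})u|=|(\Theta_j\Sigma^{-1}u)^\top X(\Theta_j\Sigma'^{-1}u)|\le c\,b_j(u).$$
This proves part 2.

The conditional mean in part 3 equals $\mathbb E(\eta_0U_J^\top\mid\Gamma_J)\Theta_0^{-1}\cdot\Theta_0\Sigma^{-1}u$. The first factor is bounded by (11), and the second is bounded by $c|\Theta_0u|$ by (12). ∎

Now assign an ambiguity $W_k$ to each $k\in J$. Let $f_J^i$ be the density of $(Z_k^i(W_k),U_k)_{k\in J}$. Let $H_J=H(f_J^1,f_J^2;s)$, and let $\nu_J$ be the tilted density when $H_J>0$. For each $z$, the function $f_J^i(z,\cdot)$ is either identically zero or a positive combination of Gaussian densities.

**Lemma 21.** *With $J_1,J_2$ as in Lemma 20, and uniformly in $J$, $j$, $(W_k)$ and $s$,*
$$e^{-c(1+b_j)}f_{J_1}^if_{J_2}^i\le f_J^i\le e^{c(1+b_j)}f_{J_1}^if_{J_2}^i,\tag{13}$$
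$$\mathbb E_{\nu_J}b_j\le c,\tag{14}$$
$$c^{-1}H_{J_1}H_{J_2}\le H_J\le c\,H_{J_1}H_{J_2}.\tag{15}$$

*Proof.* Summing (3) over the frames outside $J$ shows that $\mathbb P(\Gamma_J)$ and $\mathbb P(\Gamma_{J_1})\mathbb P(\Gamma_{J_2})$ agree within a factor $\zeta$. Combine this with Lemma 20(2) and sum over the $\Gamma_J$ compatible with $z$. This gives (13).

On the support of $\nu_J$ we have $-\nabla_u\log\nu_J=\Xi(z,u)u$, where $\Xi(z,u)$ is a convex combination of matrices $\Sigma^{-1}$. Integration by parts and Lemma 20(1) give
$$c\ge\operatorname{tr}\Theta_j^2=\mathbb E_{\nu_J}\big(u^\top\Theta_j^2\,\Xi\,u\big)\ge c^{-1}\mathbb E_{\nu_J}b_j ,$$
which is (14).

By (13), $H_J=0$ exactly when $H_{J_1}H_{J_2}=0$. Otherwise, (13) gives
$$\frac{H_J}{H_{J_1}H_{J_2}}\ge\mathbb E_{\nu_{J_1}\otimes\nu_{J_2}}e^{-c(1+b_j)},\qquad\frac{H_{J_1}H_{J_2}}{H_J}\ge\mathbb E_{\nu_J}e^{-c(1+b_j)} .$$
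Both right-hand sides are bounded below by a positive constant, by Jensen's inequality and (14). ∎

For constant $W_k=W$, inequality (15) and stationarity yield (8), as detailed in the appendix. If $J$ is a union of $g$ disjoint intervals on each of which $W_k$ is constant, then (15) and (8) give
$$H_J\le c^{\,g}\prod_{k\in J}h(W_k,s).\tag{16}$$

#### 8.1.2 Trajectories of the doubled system

The next lemma attaches a chain of ambiguities to any pair of trajectories, whatever their size. It plays the role of the rank lemma in [6]. The use of arithmetic progressions to obtain observability goes back to [19].

**Lemma 22.** *Given $\varepsilon>0$, the following holds for all sufficiently large $m$. For every trajectory $\omega_k=\tilde F^k\omega$ and every interval $\mathcal I$ of $m$ frames, there are a nondecreasing sequence $(W_k)_{k\in\mathcal I}$ in $\mathcal W$ and a set $J\subseteq\mathcal I$ with $|\mathcal I\setminus J|\le\varepsilon m$, such that:*

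1. $\operatorname{dist}(\omega_k,W_k)\le m^{-6}$ *for all* $k\in\mathcal I$.
2. *If $k\in J$, $M\in\mathcal M$ and $|M\omega_k|\le m^2$, then $MW_k=\{0\}$.*

*Proof.* 1) For each $M$, choose a norm on $\mathbb R^{2d}/\mathcal K_M$ that the map induced by $\tilde F$ expands by at least a fixed factor greater than one. Let $n_M$ be the corresponding seminorm on $\mathbb R^{2d}$, and put
$$W_k=\bigcap\{\mathcal K_M:\ n_M(\omega_k)\le m^{-7}\}.$$
This sequence is nondecreasing. The maximum of any collection of the $n_M$ is a norm modulo the intersection of their kernels, and there are finitely many collections. So $\operatorname{dist}(\omega_k,W_k)\le cm^{-7}$, which gives part 1.

2) Put $\varepsilon_1=\varepsilon/(2|\mathcal M|)$, and take $S$ from Lemma 3 with density $\varepsilon_1$ and $l=2d$. Suppose $M\tilde F^k\omega=0$ for at least $\varepsilon_1S$ indices $0\le k<S$. These indices contain a progression $k_0+ik_1$, $0\le i<2d$. By the Cayley–Hamilton theorem, $M(\tilde F^{k_1})^i\tilde F^{k_0}\omega=0$ for all $i\ge0$.

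By the choice of $N$, the map $\lambda\mapsto\lambda^{k_1}$ is injective on the spectrum of $\tilde F$. Its derivative does not vanish there. Hence every integer power of $\tilde F$ is a polynomial in $\tilde F^{k_1}$, and so $\omega\in\mathcal K_M$.

Thus, for every set of at least $\varepsilon_1S$ indices in $[0,S)$, the maximum of $|M\tilde F^k\omega|$ over that set is a norm modulo $\mathcal K_M$. Consequently there is $\delta_1>0$ such that, for every $\omega$ and $M$, fewer than $\varepsilon_1S$ indices in $[0,S)$ satisfy $|M\tilde F^k\omega|<\delta_1n_M(\omega)$.

3) Fix $M$. If $n_M(\omega_k)\le m^{-7}$, then $MW_k=\{0\}$. At most $c\log m$ frames satisfy $m^{-7}<n_M(\omega_k)\le m^3$, and we discard them.

The frames with $n_M(\omega_k)>m^3$ form a final segment of $\mathcal I$. Cut it into pieces of length $S$ and discard the remainder. Once $\delta_1m>1$, step 2 shows that each piece has fewer than $\varepsilon_1S$ frames with $|M\omega_k|\le m^2$. Discard these too.

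Doing this for every $M$ discards at most $|\mathcal M|(c\log m+S+\varepsilon_1m)\le\varepsilon m$ frames. The remaining frames satisfy part 2. ∎

**Lemma 23.** *Let $(W_k)$ be a nondecreasing sequence of ambiguities on an interval $\mathcal I$ of frames. For $i=1,2$,*
$$\mathbb P\big(\operatorname{dist}(F^k\xi,\pi_iW_k)\le1\text{ for all }k\in\mathcal I\ \big|\ w,v,\gamma\big)\le c\prod_{k\in\mathcal I}D_i(W_k)^{-1}.$$

*Proof.* Let $k_0=\min\mathcal I$ and $\xi'=F^{k_0}\xi$. Conditionally, $\xi'$ is Gaussian with covariance at least $c^{-1}I$, because $P_0>0$ and $\|F^{-k_0}\|\le c$. Hence its orthogonal projections have densities bounded by $c$.

Let $V_1\subset\dots\subset V_g$ be the distinct proper subspaces among the $\pi_iW_k$, and let $V_{g+1}=\mathbb R^d$. In an orthonormal basis adapted to this flag, $F$ is block triangular. Let $F_l$ be its diagonal block on $V_{l+1}\cap V_l^\perp$, and let $\xi'_l$ be the corresponding component of $\xi'$. Let $n_l$ count the $k\in\mathcal I$ with $\pi_iW_k\subseteq V_l$.

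The constraint at frame $k_0+n_l-1$ confines $F_l^{n_l-1}\xi'_l$ to a unit ball whose center depends only on $\xi'_{l+1},\dots,\xi'_g$. By Fubini's theorem, the admissible $(\xi'_1,\dots,\xi'_g)$ have volume at most
$$c\prod_l|\det F_l|^{-n_l}=c\prod_{k\in\mathcal I}D_i(W_k)^{-1}.\qquad ∎$$

### 8.2 Proof of the necessary condition in Theorem 11

Suppose $\Lambda>1$. We show in four steps that $\liminf G_T^{1/T}\ge\Lambda^{1/N}$.

**1) Choice of the ambiguities.** Let $W\subseteq W'$ attain (7), and put $r=r(W)$. If $\Phi$ vanishes identically for one of the two subspaces, replace that subspace by the other. This does not decrease the value in (7), so we may assume both functions are positive.

Their logarithms are continuous and convex. By the minimax theorem, there is $\beta\in[0,1]$ with
$$r^2\Phi(W,s)^\beta\Phi(W',s)^{1-\beta}\ge\Lambda\quad\text{for all }s\in[0,1].\tag{17}$$

Fix an integer $B\ge1$. Constants $c_B$ may depend on $B$, while constants $c$ do not. For $m\ge1$, put $K=mB$ and $K_1=\lfloor\beta m\rfloor B$. Set $W_k=W$ for $k<K_1$ and $W_k=W'$ for $K_1\le k<K$. Let $f^i$ be the corresponding densities on the frames $0,\dots,K-1$, and let
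$$a_i=\prod_{k<K}D_i(W_k)^{-1}.$$

**2) Overlap of the densities.** Cut the $K$ frames into $m$ intervals of length $B$. Let $\hat f^i$ be the product of the marginals of $f^i$ on these intervals, and put
$$\psi(s)=\log\big(a_1^sa_2^{1-s}H(\hat f^1,\hat f^2;s)\big).$$
By (8) and (17), $r^{2K}e^{\psi(s)}\ge e^{-cm-c_B}\Lambda^K$ for all $s$.

Let $s$ minimize $\psi$ on $[0,1]$. Let $\nu$ be the tilted density of $\hat f^1,\hat f^2$, and let $X=\log(a_1\hat f^1/(a_2\hat f^2))$. Then $\mathbb E_\nu X=\psi'(s)$, with a one-sided derivative at the endpoints. Minimality gives $(1-s)\psi'(s)\ge0\ge s\psi'(s)$. Therefore, on the support of $\nu$,
$$\min_ia_i\hat f^i=e^{\psi(s)}\,\nu\,\min\{e^{(1-s)X},e^{-sX}\}\ge e^{\psi(s)}\,\nu\,e^{-|X-\mathbb E_\nu X|}.$$

Under $\nu$ the intervals are independent. Each contributes to $X$ a term bounded by $c_B$ times one plus the squared norm of its residuals. Its tilted density is at most $c_B$ times the sum of its two marginals, uniformly in $s$. Hence $\operatorname{Var}_\nu X\le c_Bm$. Also, $\mathbb E_\nu|u_k|^2\le c$ by (14).

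By the inequalities of Chebyshev and Markov, with $\nu$-probability at least $1/2$,
$$|X-\mathbb E_\nu X|\le c_B\sqrt m,\qquad|u|^2\le cK,\qquad\sum_{l<m}b_{lB}(u)\le cm .$$
Let $\mathcal U$ be the set of $u$ satisfying the last two bounds. On $\mathcal U$, repeated use of (13) gives $f^i\ge e^{-cm}\hat f^i$. We conclude that
$$r^{2K}\sum_z\int_{\mathcal U}\min_ia_if^i(z,u)\,du\ge e^{-cm-c_B\sqrt m}\Lambda^K .\tag{18}$$

**3) A random pair of initial conditions.** Let $\chi_1,\chi_2,\chi_3$ be independent and uniform on the unit balls of $W$, $W'$ and $\mathbb R^{2d}$. Put
$$\omega=(\xi^{(1)},\xi^{(2)})=\chi_1+\tilde F^{-K_1}\chi_2+\tilde F^{-K}\chi_3 .$$
Since $\|\tilde F^{-k}\|\le c\theta^k$,
$$|\omega|\le c,\qquad\sum_{k<K}\operatorname{dist}(\tilde F^k\omega,W_k)^2\le c .\tag{19}$$
The three terms are independent and centered, and $\Delta\chi_1$ has nonsingular covariance on $\Delta W$. Thus
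$$\mathbb E|F^K\Delta\omega|^2\ge\mathbb E|F^K\Delta\chi_1|^2\ge r^{2K}/c .\tag{20}$$

Decompose $\xi^{(i)}$ orthogonally along the flag $\pi_iW\subseteq\pi_iW'\subseteq\mathbb R^d$.

- The component orthogonal to $\pi_iW'$ depends only on $\chi_3$, and has density at most $cD_i(W')^K$.
- The middle component depends only on $\chi_2,\chi_3$. Given $\chi_3$, it has density at most $c(D_i(W)/D_i(W'))^{K_1}$.
- Given $\chi_2$ and $\chi_3$, the component in $\pi_iW$ has density at most $c$.

Multiplying these bounds shows that the density of $\xi^{(i)}$ is at most $c/a_i$.

**4) The two-point bound.** Let $\bar\omega_k$ be the orthogonal projection of $\tilde F^k\omega$ onto $W_k$. A value $z_k$ consists of tags and a linear map on $W_k$. Define the data record $\mathcal Y(\omega,z,u)$ to have these tags, and to have as its $k$-th measurement the image of $\bar\omega_k$ under this map, plus $u_k$.

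Fix $i$. Suppose that $\xi=\xi^{(i)}$, that $|\xi^-|\le1$, and that $\Gamma=(\Gamma_k)_{k<K}$ has $Z_k^i(W_k)=z_k$ for all $k$. By (5) and (19), the system produces the record $\mathcal Y(\omega,z,u)$ when $U=u-u'$, for a vector $u'$ that does not depend on $u$ and satisfies $|u'|\le c$.

For $u\in\mathcal U$, (11) gives $\varphi(u-u'\mid\Gamma)\ge e^{-c\sqrt K}\varphi(u\mid\Gamma)$. Given $\Gamma$ and $U=u-u'$, the vector $(\xi,\xi^-)$ is Gaussian with covariance between $P_0$ and $cI$. By Lemma 20(3), its mean has squared norm at most $cm$. So the joint density of $(\xi,\xi^-,\Gamma,U)$ at the point under consideration is at least
$$e^{-cm-c\sqrt K}\,\mathbb P(\Gamma)\,\varphi(u\mid\Gamma).$$

Let $\hat x$ be the optimal estimator of $F^K\xi$. In the integral defining $\hat G_K$, substitute $U=u-u'$ and restrict to $u\in\mathcal U$ and $|\xi^-|\le1$. By step 3, Lebesgue measure in $\xi$ dominates $a_i/c$ times the law of $\xi^{(i)}$. Summing over $\Gamma$ gives, for $i=1,2$,
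$$\hat G_K\ge e^{-cm-c\sqrt K}\,\mathbb E_\omega\sum_z\int_{\mathcal U}a_if^i(z,u)\,\big|F^K\xi^{(i)}-\hat x(\mathcal Y(\omega,z,u))\big|^2du .$$
The argument of $\hat x$ does not depend on $i$, so the two squared errors add up to at least $|F^K\Delta\omega|^2/2$. Adding the two inequalities and using (18) and (20), we obtain
$$\hat G_{mB}\ge e^{-cm-c_B\sqrt m}\Lambda^{mB}.$$

For large $B$ we have $\Lambda e^{-c/B}>1$. Then (10) extends the bound to all times and gives $\liminf G_T^{1/T}\ge(\Lambda e^{-c/B})^{1/N}$. Letting $B\to\infty$ finishes the proof. ∎

### 8.3 Proof of the sufficient condition in Theorem 11

Here $\Lambda$ is arbitrary, so the argument also gives the upper bound on the growth rate.

#### 8.3.1 First step: two explanations of the same data

Fix $K$. Draw two copies of all the random variables of the model, conditionally independent given the common data $(Y_k,L_k)_{k<K}$. Mark them with superscripts $(1)$ and $(2)$. Each copy has the original law. Put
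$$\omega_k=\tilde F^k(\xi^{(1)},\xi^{(2)}),\qquad e_k=\Delta\omega_k,\qquad M_k=[O_k^{(1)},-O_k^{(2)}].$$
Then $\hat G_K=\frac12\mathbb E|e_K|^2$. The copies have equal tags, and (5) gives, for $k<K$,
$$\big|M_k\omega_k+U_k^{(1)}-U_k^{(2)}\big|\le c\theta^k\big(|\xi^{-(1)}|+|\xi^{-(2)}|\big).\tag{21}$$

Define the *age* $\mathfrak a$ of the error as the least $m\in\{0,\dots,K\}$ with $|e_{K-m}|\le1$, and as $K$ if there is no such $m$. On the event $\{\mathfrak a=m\}$,
$$|e_{K-m}|\le1+|e_0|,\qquad\text{and}\qquad |e_K|\ge\theta^{-m}/c\ \text{ if }m\ge1.\tag{22}$$
The second bound follows from $|e_{K-m+1}|>1$. We will bound the contribution of each age, uniformly in $K$.

Fix $m\le K$ and let $\mathcal I=\{K-m,\dots,K-1\}$. Let $\mathcal B$ be the event that $U_{\mathcal I}$ and $(\xi,\xi^-)$ have norm at most $m$ in both copies. Gaussian tail bounds and (11) give $\mathbb P(\mathcal B^{\mathsf c})\le ce^{-m^2/c}$. Since $e_0$ has a bounded fourth moment, (22) and the Cauchy–Schwarz inequality give
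$$\mathbb E(|e_K|^2;\ \mathfrak a=m)\le c\|F\|^{2m},\qquad\mathbb E(|e_K|^2;\ \mathfrak a=m,\ \mathcal B^{\mathsf c})\le ce^{-m^2/c}.\tag{23}$$

Fix a small $\varepsilon>0$, and let $m$ be large in terms of $\varepsilon$. Apply Lemma 22 to $(\omega_k)$, and also remove from $J$ the first $\lfloor\varepsilon m\rfloor$ frames of $\mathcal I$.

Call a *pattern* any nondecreasing sequence $(W_k)_{k\in\mathcal I}$ in $\mathcal W$, together with a set $J\subseteq\mathcal I$ that omits these first frames and has $|\mathcal I\setminus J|\le2\varepsilon m$. A nondecreasing sequence of subspaces changes at most $2d$ times. So the number of patterns is at most
$$m^c\sum_{l\le2\varepsilon m}\binom ml .\tag{24}$$
For each pattern, let $\mathcal E$ be the event that $\mathfrak a=m$, that $\mathcal B$ holds, and that both conclusions of Lemma 22 hold for this pattern. These events cover $\{\mathfrak a=m\}\cap\mathcal B$.

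#### 8.3.2 Second step: the probability of a pattern

We claim that, for every $s\in[0,1]$,
$$\mathbb P(\mathcal E)\le c^{1+\varepsilon m}\prod_{k\in J}\Phi(W_k,s).\tag{25}$$

On $\mathcal E$, inequality (21) gives $|M_k\omega_k|\le cm\le m^2$. Hence $M_kW_k=\{0\}$ for $k\in J$. This says that $Z_k^1(W_k)$, evaluated on the first copy, equals $Z_k^2(W_k)$, evaluated on the second.

It also gives $|M_k\omega_k|\le cm^{-6}$, by Lemma 22(1). Since $k\ge\lfloor\varepsilon m\rfloor$, a second use of (21) yields
$$|U_k^{(1)}-U_k^{(2)}|\le cm^{-6},\qquad k\in J.$$

Partition $\mathbb R^{Np|J|}$ by a uniformly shifted grid of cubes of side $m^{-3}$. Given any outcome in $\mathcal E$, the grid separates $U_J^{(1)}$ from $U_J^{(2)}$ with probability at most $cm^{-2}\le1/2$. So there is a fixed grid for which $\mathbb P(\mathcal E)$ is at most twice the probability that $\mathcal E$ occurs with both vectors in the same cube.

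Split the latter event according to the common value $z$ and the common cube $\mathcal Q$. Each piece imposes a condition on each copy, so its probability is at most the smaller of the two marginal probabilities. Put $a_i=\prod_{k\in J}D_i(W_k)^{-1}$. By Lemma 22(1), Lemma 23 and $D_i\ge1$,
$$\mathbb P(\mathcal E)\le c\sum_z\sum_{\mathcal Q}\min_i\ a_i\int_{\mathcal Q}f_J^i(z,u)\,du ,$$
where only cubes meeting the ball of radius $m$ are included.

On these cubes, $|\nabla_u\log f_J^i|\le cm$ whenever $f_J^i(z,\cdot)$ is nonzero. So each density varies by a bounded factor within each cube. It follows that
$$\mathbb P(\mathcal E)\le c\sum_z\int\min_ia_if_J^i(z,u)\,du\le c\,a_1^sa_2^{1-s}H_J .$$
The set $J$ splits into at most $2\varepsilon m+2d+1$ intervals on which $W_k$ is constant. Now (16) gives (25).

#### 8.3.3 Third step: the error of a pattern

For each modulus $\sigma$ of an eigenvalue of $F$, let $\Pi_\sigma$ be the spectral projection for the eigenvalues of that modulus. Let $j$ be the first frame of $\mathcal I$ with $\Pi_\sigma\Delta W_j\ne\{0\}$, and let $j=K$ if there is none.

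On $\mathcal E$ we have $|\Pi_\sigma e_j|\le cm$. This follows from (22) if $j=K-m$, and from Lemma 22(1) at frame $j-1$ otherwise. Hence $|\Pi_\sigma e_K|\le m^c\sigma^{K-j}$. If $j<K$, then $\sigma\le r(W_j)$, because $\Delta W_j$ is $F$-invariant. Summing over $\sigma$ gives
$$|e_K|\le m^c\max\Big\{1,\ \max_{j\in\mathcal I}r(W_j)^{K-j}\Big\}\quad\text{on }\mathcal E .\tag{26}$$

From now on, let $j$ attain the inner maximum. It depends only on the pattern. If $\mathcal E$ is nonempty and $m$ is large, (22) and (26) force $r(W_j)^{K-j}\ge\theta^{-m/2}$. Thus $r(W_j)>1$ and $K-j\ge\kappa m$, where
$$\kappa=\frac{\log(1/\theta)}{2\log\|F\|}$$
does not depend on $\varepsilon$. We take $\varepsilon<\kappa/4$.

For $j\le k<K$, consider the set
$$\{s\in[0,1]:\ \Phi(W_k,s)\le\Lambda/r(W_j)^2\}.$$
By Proposition 15, these sets are closed intervals. Any two of them intersect, by (7), because the $W_k$ are nested and $r(W_k)\ge r(W_j)$. Finitely many pairwise intersecting intervals have a common point, and we use that point $s$ in (25).

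Bound the factors with $k<j$ by one. Put $m'=|J\cap[j,K)|$, so that $\kappa m/2\le m'\le m$. Then (25) and (26) give
$$\mathbb E(|e_K|^2;\ \mathcal E)\le m^c\,c^{1+\varepsilon m}\,\|F\|^{4\varepsilon m}\,\Lambda^{m'} .$$

Now sum over patterns. The exponential growth rate of (24) tends to zero with $\varepsilon$. Hence, for every $\varepsilon'>0$, there is $m_0$ such that, for all $K\ge m\ge m_0$,
$$\mathbb E(|e_K|^2;\ \mathfrak a=m)\le e^{\varepsilon'm}\max\{\Lambda^{\kappa m/2},\Lambda^m\}+ce^{-m^2/c}.\tag{27}$$
By (23), the ages below $m_0$ contribute an amount bounded uniformly in $K$.

If $\Lambda<1$, choose $\varepsilon'$ so that the right side of (27) is summable over $m$. Then $\sup_K\hat G_K<\infty$, and (10) gives $G<\infty$.

If $\Lambda\ge1$, summing (27) over $m\le K$ and letting $\varepsilon'\to0$ gives $\limsup\hat G_K^{1/K}\le\Lambda$. By (10), $\limsup G_T^{1/T}\le\Lambda^{1/N}$. Together with Section 8.2, this proves Theorem 11 and Remark 12. ∎

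## 9 Conclusion

For the model of Section 3, under Assumptions 6 and 7, we determined the mean square stability threshold and the divergence rate of the optimal filter when the measurement equation is partly or completely hidden. The probability of losing observability, which governs the Kalman filter, is replaced by a Chernoff exponent between competing explanations, weighted by volume expansion rates. As a result, stability can depend on the noise covariances and need not be monotone in the unstable eigenvalues.

The boundary case $\Lambda=1$, eigenvalues on the unit circle, and the design of computationally efficient filters attaining the threshold are not settled here.

## Appendix: Proofs of Propositions 15 and 16 and Corollary 18

*Proof of Proposition 15.* If $H_1(W,\cdot)=0$, then (15) gives $H_K(W,\cdot)=0$ for all $K$. Otherwise, (15) and stationarity give
$$|\log H_{K+K'}-\log H_K-\log H_{K'}|\le c.$$
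Fekete's lemma, applied to $\log H_K\pm c$, gives the limit and (8). In particular, $\log h(W,\cdot)$ is a uniform limit of continuous convex functions.

Given an ambiguity $W$, let $\bar W$ be the smallest member of $\mathcal W$ containing it. By invariance, $M\in\mathcal M$ vanishes on $W$ exactly when $W\subseteq\mathcal K_M$, and hence exactly when it vanishes on $\bar W$.

Say that a pair of frame values $(\Gamma,\Gamma')$ *matches* if $Z^1(W)$ at $\Gamma$ equals $Z^2(W)$ at $\Gamma'$. The matching pairs are therefore the same for $W$ and $\bar W$. They determine $H_K$: if $z$ is the common value of a matching pair $(\Gamma,\Gamma')$, then $\{Z^1=z\}$ consists of the values matching $\Gamma'$, and $\{Z^2=z\}$ of those matched by $\Gamma$.

So $h(\bar W,s)=h(W,s)$. Moreover, $r(\bar W)\ge r(W)$ and $D_i(\bar W)\le D_i(W)$, and the map $W\mapsto\bar W$ preserves inclusion. Passing to $\bar W\subseteq\bar W'$ therefore does not decrease the value in (7). ∎

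*Proof of Proposition 16.* Hölder's inequality in $u$ gives $H_K\le\bar H_K$, so $\Lambda\le\bar\Lambda$.

For an $F$-invariant $V$, take $W=W'=\Delta^{-1}V$. Then $D_1=D_2=1$. The identity $O\pi_1=O'\pi_2$ holds on $W$ exactly when $O=O'$ and $OV=\{0\}$. The two densities agree on their common support, so
$$H_K(W,s)=\mathbb P(O_kV=\{0\}\text{ for all }k<K).$$
This proves that the limit defining $\Lambda_0$ exists and that $\Lambda_0\le\Lambda$.

If the tag determines $C_t^+$, the same formula holds for every ambiguity $W$, with $V=\Delta W$, whatever the noise covariances. Its right side is nonincreasing in $W$, and $D_i\ge1$. Hence $\bar\Lambda\le\Lambda_0$.

If the tag determines $R_t$, the covariance $\Sigma_0$ of the measurement noise is a function of $z$. We have $\Sigma_0\le\Sigma\le(1+c\|Q\|)\Sigma_0$. So each Gaussian density $\varphi(\cdot\mid\Gamma)$ is at least $(1+c\|Q\|)^{-KNp/2}$ times the density of $\mathcal N(0,\Sigma_0)$. This gives $H_K\ge(1+c\|Q\|)^{-KNp/2}\bar H_K$, and the last claim follows. ∎

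*Proof of Corollary 18.* By Proposition 16, it suffices to bound $\bar\Lambda$. Index the packets of a frame by $l$. Let $q_l$ be the loss probability of packet $l$, and let $g_l$ be its block of $O_0$ when it is received. For a set $\mathcal S$ of packets, put $q(\mathcal S)=\prod_{l\in\mathcal S}q_l$. Define
$$\mathcal S_i(W)=\{l:\ g_l\Delta W\ne\{0\},\ g_l\pi_iW\ne\{0\}\}.$$
These sets increase with $W$. If a packet in $\mathcal S_2(W)$ is received, then $Z_0^2(W)$ is not a possible value of $Z_0^1(W)$. So (9) gives
$$\bar\Phi(W,0)\le q(\mathcal S_2(W))/D_2(W),$$
and the symmetric bound holds at $s=1$.

Take $W\subseteq W'$ with $r=r(W)>0$. Let $E$ be the spectral subspace of $F$ for the eigenvalues of modulus $r$. Put $V=E\cap\Delta W$ and $\mathcal S=\{l:g_lV\ne\{0\}\}$. Then $r^2q(\mathcal S)\le\Lambda_0$ and $\mathcal S\subseteq\mathcal S_1(W)\cup\mathcal S_2(W)$. By symmetry, we may assume $q(\mathcal S_2(W))\le q(\mathcal S)^{1/2}$.

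Let $W''$ be either $W$ or $W'$.

- If $E\subseteq\pi_2W''$, then $\mathcal S\subseteq\mathcal S_2(W'')$, so $r^2\bar\Phi(W'',0)\le\Lambda_0$.
- Otherwise $D_2(W'')\ge r$, so $r^2\bar\Phi(W'',0)\le r\,q(\mathcal S)^{1/2}\le\Lambda_0^{1/2}$.

Choosing $s=0$ in (7) completes the proof. ∎
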